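\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,fullpage,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ball}{\mathbb B}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}

\title{Nonlinear Control by Gradient Back-Propagation:\\
Nearly Tight Complexity Bounds for Final-State Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a logarithmic factor, how many gradient back-propagations are needed to
solve a nonlinear control problem with a convex, possibly nonsmooth, cost on a $d$-dimensional
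final state. Suppose that the Gauss--Newton model has quadratic error with constant $M$.
For a convex objective with a minimizer at distance at most $R$, accuracy $\eps$ takes
$\tilde\Theta(d+\sqrt{dMR^2/\eps})$ calls. The models need not minorize the objective.
For a $\rho$-weakly convex objective with $\rho\le M$ and initial gap $\Delta$, a point that is
$\eps$-stationary in the proximal sense takes
$\tilde\Theta((\rho d+\sqrt{\rho Md})\Delta/\eps^2)$ calls when $\eps$ is small.
The Lipschitz constant of the objective enters only through the logarithm. The upper bounds
come from an accelerated cutting-plane method that never forms a Jacobian. The lower bounds
hold for randomized algorithms that see only values and back-propagated gradients of the
objective, when $d\ge3$ and there are sufficiently many control variables.
All bounds count oracle calls, not arithmetic operations.
\end{abstract}

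\section*{Introduction}
Gauss--Newton methods are attractive in control because their iteration count depends on the
error made by linearizing the trajectory, however steep the objective is.
Roulet, Srinivasa, Drusvyatskiy and Harchaoui~\cite{RSDH} proposed to measure the price of
this property in calls to automatic differentiation. For quadratic costs on a final state in
$\R^d$, they compute a step with $2d+1$ calls, whereas a gradient takes one. They also obtain
an accelerated rate when every Gauss--Newton model lies below the objective. That condition is
stronger than convexity of the objective.

We ask whether plain gradient back-propagation can achieve the same insensitivity to steepness,
and what dependence on $d$ is then necessary. We show that it can, and that the dependence is
governed by the convexity of the objective. Up to logarithms and an additive term $d$, the
accelerated rate on convex objectives costs a factor $\sqrt d$, with no minorization condition.
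On general nonconvex objectives the factor is $d$. Weak convexity interpolates between the two.
These rates cannot be improved, beyond the logarithm, by an algorithm that uses only values and
gradients of the objective. For convex objectives with smooth costs, which include the quadratic
costs of~\cite{RSDH}, the dependence on $d$ becomes purely additive, for a curvature constant
that also accounts for the variation of the Jacobian.

The objective is smooth at each point outside a subspace of dimension $d+1$. This subspace is
unknown and moves with the point. Our method never estimates it. The method cuts a Gaussian
measure through its barycenter, and an extrapolation step limits the number of subspaces that
enter the analysis.

\paragraph{Related work.}
The closest results are Propositions~3.6 and~4.5 of~\cite{RSDH} and the analysis of
Drusvyatskiy and Paquette~\cite{DP}, which builds on~\cite{Nes07}. The subproblems are solved
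there either with about $d$ Jacobian-vector products each, or by an inner method whose cost is
polynomial in the norm of the Jacobian; see also~\cite{MOT}. Catalyst loops~\cite{Cat} reduce
the number of subproblems but not this cost. Yudin and Gasnikov~\cite{YG} study optimal numbers
of full linearizations, with minorizing models in the convex case. Recent lower bounds for
nonconvex-concave problems~\cite{PZL,WGY} concern a primal-dual oracle with an unrestricted
dual dimension.

Black-box methods that exploit hidden nonsmooth structure are analyzed locally in~\cite{HL,DJ},
and globally for piecewise smooth functions in~\cite{ZS,LZ}. The global bounds involve the
number of smooth pieces. In our setting there may be $2^d$ pieces, as for an $\ell_1$ cost,
or no finite decomposition at all, as for a Euclidean norm.

The algorithm borrows three ideas. Cutting through a barycenter goes back to Levin and
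Newman~\cite{Lev,New}. Margin bounds for barycenter rules, and bounds that combine a margin with
a volume, are known in online learning~\cite{GNT,CCG}. The coupling of cuts with extrapolation is
that of Lan's accelerated level method~\cite{Lan}. Our contribution is the analysis for a moving
subspace, which gives the factor $\sqrt d$. The convex lower bound is an elementary variant of
the constructions in~\cite{NY,GN,WS}. The two nonconvex lower bounds use hidden chains in the
manner of~\cite{CDHS}, and one uses a bit-exposure argument as in~\cite{BGP}.

Appendix~\ref{app:facts} collects the notation and two classical inequalities.

\section{Control with a final-state cost}
\paragraph{Composite formulation.}
A command $u\in\R^n$, $n=\tau p$, consists of $\tau$ controls in $\R^p$. It drives dynamics
$x_{t+1}=\phi_t(x_t,u_t)$ in $\R^d$ from a fixed initial state. Let $c(u)=x_\tau$ be the final
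state. We minimize
\begin{equation}\label{eq:pb}
f(u)=h(c(u))+g(u),
\end{equation}
where $c$ is continuously differentiable, $h:\R^d\to\R$ is convex, and $g$ is convex and
differentiable. From now on $u_0\in\R^n$ denotes the initial command, and $\Ball_r$ the closed
ball of radius $r$ around it. Every map $c:\R^n\to\R^d$ is the final state of a problem of
horizon one. Running costs also have the form~\eqref{eq:pb}, but with $\tau d$ in place of $d$.

\paragraph{Model error.}
The Gauss--Newton model at $u$ is
\[
m(v;u)=h\big(c(u)+\nabla c(u)^\top(v-u)\big)+g(u)+\ip{\nabla g(u)}{v-u}.
\]
We say that $f$ has \emph{model error $M$} on a set if, for all $u,v$ in that set,
\begin{equation}\label{eq:model}
|f(v)-m(v;u)|\le \tfrac M2\|v-u\|^2 .
\end{equation}
This is the inequality of~\cite[Lemma 4.2]{RSDH}, except that we also linearize $g$. If $h$ is
$\ell_h$-Lipschitz, $\nabla c$ is $\beta$-Lipschitz and $\nabla g$ is $L_g$-Lipschitz, it holds
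with $M=\ell_h\beta+L_g$. Our upper bounds use only the inequality
$f(v)\le m(v;u)+\frac M2\|v-u\|^2$. Our hard instances satisfy both sides.

\paragraph{Stationarity.}
The function $f$ is \emph{$\rho$-weakly convex} if $f+\frac\rho2\|\cdot\|^2$ is convex.
Inequality~\eqref{eq:model} implies this with $\rho=M$, so we take $0<\rho\le M$. Let
\[
\hat u=\arg\min_v\,\{f(v)+\rho\|v-u\|^2\}.
\]
Following~\cite{DP,DD}, we call $u$ \emph{$\eps$-stationary} if $2\rho\|u-\hat u\|\le\eps$.
Then $\hat u$ has a subgradient of norm at most $\eps$. Conversely, a point with a subgradient
of norm at most $\eps/2$ is $\eps$-stationary.

\section{Oracles and complexity bounds}
\begin{definition}[Gradient oracle]
Given $u$, the gradient oracle returns $f(u)$ and $s=\nabla c(u)\lambda+\nabla g(u)$ for some
$\lambda\in\partial h(c(u))$.
\end{definition}
A call consists of one forward pass and one back-propagation. The vector $s$ satisfies
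$f(v)\ge f(u)+\ip s{v-u}+o(\|v-u\|)$, so it is a subgradient in the usual sense when $f$ is convex.
The automatic-differentiation oracle of~\cite{RSDH} returns $\nabla c(u)\lambda$ for any chosen
$\lambda$. Our upper bounds therefore hold for that oracle too. The algorithms are given the
constants that appear in the statements.

\paragraph{Upper bounds.}
\begin{theorem}[Convex objectives]\label{thm:cvx}
Suppose that on $\Ball_{5R}$ the objective~\eqref{eq:pb} is convex, is $G$-Lipschitz and has
model error $M$. Let $\Lambda=\log(8+8GR/\eps)$. A deterministic algorithm finds
$u\in\Ball_{4R}$ with $f(u)\le\min_{\Ball_R}f+\eps$ in
\[
O\Big(d\Lambda+\sqrt{d\Lambda\,MR^2/\eps}\Big)
\]
calls to the gradient oracle.
\end{theorem}

\begin{theorem}[Convex objectives with smooth costs]\label{thm:smooth}
Suppose in addition that $\nabla h$ is $L_h$-Lipschitz, and that $\nabla c$ is $\beta$-Lipschitz
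with $\|\nabla c\|\le\ell$ on $\Ball_{5R}$. Let $M'=M+4L_h\ell\beta R$. Then the same accuracy is
reached in
\[
O\Big(d\Lambda\log(2+M'R^2/\eps)+\sqrt{\Lambda\,M'R^2/\eps}\Big)
\]
calls to the gradient oracle.
\end{theorem}

For quadratic $h$, the constant produced in the proof of~\cite[Lemma 4.2]{RSDH} is already at
least of order $L_h\ell\beta R$. With that constant, increased by $L_g$, Theorem~\ref{thm:smooth}
turns the product of $2d+1$ and $\sqrt{MR^2/\eps}$ into a sum, up to logarithms.

\begin{theorem}[Weakly convex objectives]\label{thm:wc}
Suppose that on $\R^n$ the objective~\eqref{eq:pb} is $\rho$-weakly convex and has model error
$M\ge\rho$. Suppose also that $f(u_0)-\inf f\le\Delta$ and that $f$ is $G$-Lipschitz on
$\Ball_{40\Delta/\eps+3\eps/\rho}$. Let $\Lambda'=\log(2+G/\eps)$. A deterministic algorithm
finds an $\eps$-stationary point in
\[
O\Big(\big(1+\rho\Delta/\eps^2\big)\big(d\Lambda'+\sqrt{d\Lambda' M/\rho}\,\big)\Big)
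\]
calls to the gradient oracle.
\end{theorem}

\paragraph{Lower bounds.}
In the hard instances, $u_0=0$, $g=0$ and $h(x)=\max_i x_i$. The oracle returns $\nabla c_i(u)$
for the first maximizing index $i$. The number $n$ of control variables is large in terms of the
other parameters. All assumptions hold on the whole of $\R^n$.

\begin{theorem}\label{thm:lower}
There is a universal constant $a_0>0$ such that the following holds for all $d\ge3$.
\begin{enumerate}
\item[(a)] Let $M,R,\eps>0$. Consider a randomized algorithm that makes at most
\[
a_0\big(d+\sqrt{dMR^2/\eps}\,\big)
\]
calls to the gradient oracle. On some convex objective with model error $M$ and a minimizer in
$\Ball_R$, its output is not $\eps$-optimal with probability greater than $1/2$.
\item[(b)] Let $0<\rho\le M$ and $\rho\Delta/\eps^2\ge1/a_0$. Consider a randomized algorithm that
makes at most
\[
a_0\big(\rho d+\sqrt{\rho Md}\,\big)\Delta/\eps^2
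\]
calls to the gradient oracle. On some $\rho$-weakly convex objective with model error $M$ and
$f(u_0)-\inf f\le\Delta$, its output is not $\eps$-stationary with probability greater than $1/2$.
\end{enumerate}
The objectives are $G$-Lipschitz, where $GR/\eps$ in (a) and $G/\eps$ in (b) are bounded by a
polynomial in the displayed number of calls.
\end{theorem}

Thus Theorems~\ref{thm:cvx} and~\ref{thm:wc} are optimal up to a logarithm for the gradient
oracle. Table~\ref{tab} compares the rates.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Convex, $\kappa=MR^2/\eps$ & $\rho$-weakly convex\\ \hline
Subgradient method \cite{NY,DD} & $G^2R^2/\eps^2$ & $\rho G^2\Delta/\eps^4$\\ \hline
Gauss--Newton, full Jacobians \cite{RSDH,DP} & $d\sqrt\kappa$ (minorizing models)
 & $dM\Delta/\eps^2$\\ \hline
Theorems~\ref{thm:cvx}, \ref{thm:wc} and~\ref{thm:lower} & $d+\sqrt{d\kappa}$
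 & $(\rho d+\sqrt{\rho Md})\Delta/\eps^2$\\ \hline
\end{tabular}
\caption{Numbers of back-propagations for small $\eps$, up to constants and logarithms.}
\label{tab}
\end{table}

\paragraph{Scope.}
Theorem~\ref{thm:lower} does not cover algorithms that back-propagate arbitrary vectors
$\lambda$, and we do not claim that Theorems~\ref{thm:cvx} and~\ref{thm:wc} are optimal among
them. In Theorem~\ref{thm:smooth}, by contrast, classical results show that deterministic
algorithms need both terms in the worst case, up to logarithms, even with that stronger oracle.
The case $d=1$, $h(x)=x$ is smooth convex minimization~\cite{NY}. The case of linear $c$ contains
the solution of ill-conditioned $d\times d$ systems by matrix-vector products~\cite{Nem92}.

\section{An accelerated cutting-plane method}
\subsection{Smoothness outside a moving subspace}
The method uses only the following property. It does not know the subspaces involved.

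\begin{definition}\label{def:S}
Let $k_0\ge0$ and $k_1\ge1$. A function $f$ has \emph{property $\mathcal S(k_0,k_1,M)$} if it is
convex and $G$-Lipschitz on $\Ball_{5R}$, and if there are a subspace $V_0$ of dimension at most
$k_0$ and subspaces $V(y)$ of dimension at most $k_1$ such that
\[
f(y+v)\le f(y)+\tfrac M2\|v\|^2
\qquad\text{for all } y\in\Ball_{4R},\quad v\perp V_0+V(y),\quad \|v\|\le R .
\]
\end{definition}

\begin{lemma}\label{lem:S}
Under the assumptions of Theorem~\ref{thm:cvx}, $f$ has property $\mathcal S(0,d+1,M)$.
Under those of Theorem~\ref{thm:smooth}, it has property $\mathcal S(d,1,M')$.
\end{lemma}
\begin{proof}
For the first claim take $V(y)=\range\nabla c(y)+\spn\nabla g(y)$. If $v\perp V(y)$, then
$m(y+v;y)=f(y)$, and~\eqref{eq:model} applies.

For the second take $V_0=\range\nabla c(u_0)$ and $V(y)=\spn\nabla f(y)$. If $v\perp V_0$, then
$\|\nabla c(y)^\top v\|$ is at most $\ell\|v\|$ and also at most $4\beta R\|v\|$. If moreover
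$v\perp\nabla f(y)$, smoothness of $h$ gives
\[
m(y+v;y)\le f(y)+\tfrac{L_h}2\|\nabla c(y)^\top v\|^2\le f(y)+2L_h\ell\beta R\|v\|^2 .
\]
We conclude again by~\eqref{eq:model}.
\end{proof}

\subsection{One stage of the method}
Let $u^*$ minimize $f$ on $\Ball_R$, let $f^*=f(u^*)$, and keep $\Lambda=\log(8+8GR/\eps)>2$.
Algorithm~\ref{alg} maintains a command $u$ and a polyhedron $C$. Each query either lowers
$f(u)$ or cuts $C$.

\begin{algorithm}[t]
\caption{$\texttt{Stage}(u,\alpha,\delta)$}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} command $u$, weight $\alpha\in(0,1]$, accuracy $\delta$.
\State Set $\kappa=MR^2/\delta$, $\;k=k_0+5k_1/\alpha$, $\;B=16\alpha\kappa+k\Lambda$,
 $\;\sigma=R/\sqrt B$.
\State Set $\gamma=\mathcal N(u_0,\sigma^2I)$ and $C=\R^n$.
\For{$\lceil 5B\rceil$ iterations}
\State Let $z$ be the barycenter of $\gamma$ restricted to $C$, and let $y=(1-\alpha)u+\alpha z$.
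\State Call the oracle at $y$ to get $f(y)$ and $s$.
\State If $\alpha=1$ and $f(y)<f(u)$, set $u\gets y$.\label{line:best}
\If{$f(y)\le f(u)-\alpha\delta/4$}
 \State $u\gets y$ \Comment{descent step}
\Else
 \State $C\gets C\cap\{w:\ip s{w-z}\le0\}$ \Comment{cut}
\EndIf
\EndFor
\Statex \textbf{Output:} $u$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:stage}
Let $f$ have property $\mathcal S(k_0,k_1,M)$, let $\eps\le\delta\le MR^2$, and let
$u\in\Ball_{4R}$. Suppose that $\alpha=1$ or that $f(u)\le f^*+2\delta$. Then all queries and the
output of Algorithm~\ref{alg} lie in $\Ball_{4R}$, and the output has value at most $f^*+\delta$.
\end{proposition}

\begin{proof}
\emph{Location of the queries.}
After $t$ cuts, $\gamma(C)\ge e^{-t}$ by Gr\"unbaum's inequality. For a unit vector $w$ and
$\nu>0$, Jensen's inequality gives
\[
e^{\nu\ip w{z-u_0}}\le\gamma(C)^{-1}e^{\nu^2\sigma^2/2}.
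\]
Optimizing over $w$ and $\nu$ yields $\|z-u_0\|\le\sigma\sqrt{2t}$. Since $t\le5B$ whenever a
barycenter is computed, $z\in\Ball_{4R}$. By convexity, $y$ and $u$ stay in $\Ball_{4R}$.

\emph{Descent steps.}
Suppose for a contradiction that the output has value greater than $f^*+\delta$. Then
$f(u)>f^*+\delta$ throughout the run. If $\alpha<1$, there are fewer than $4/\alpha$ descent steps.
If $\alpha=1$, there are none, because of line~\ref{line:best}. In both cases the point
\[
y^*=(1-\alpha)u+\alpha u^*
\]
takes at most $5/\alpha$ values. Let $E$ be the sum of $V_0$ and the corresponding subspaces
$V(y^*)$. Then $\dim E\le k$.

\emph{Margins of a cut.}
Consider a cut, with its vectors $u,y,y^*,z,s$, and put
\[
D=\ip s{z-u^*}=\ip s{y-y^*}/\alpha .
\]
We have $f(y)>f(u)-\alpha\delta/4$, and convexity gives $f(y^*)\le f(u)-\alpha\delta$.
Let $v\perp E$ with $\|v\|\le\sqrt{\alpha\delta/M}$. This radius is at most $R$, so
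\[
f(y^*+v)\le f(y^*)+\alpha\delta/2<f(y).
\]
The subgradient inequality gives $\ip s{y^*+v-y}<0$, that is, $\ip sv<\alpha D$. Hence $D>0$,
$s\ne0$, and
\begin{equation}\label{eq:soft}
\sigma\|P_{E^\perp}s\|\le \sigma D\sqrt{\alpha M/\delta}=D\sqrt{\alpha\kappa/B}\le D/4 .
\end{equation}

Next let $v$ be any vector of norm at most $r=\min\{R,\delta/(2G)\}$. Then
$f(u^*+v)\le f^*+\delta/2$ and $f(y)>f^*+3\delta/4$. Thus $\ip s{u^*+v-y}\le-\delta/4$. Moreover,
\[
\ip s{z-y}=\frac{1-\alpha}\alpha\ip s{y-u}\ge\frac{1-\alpha}\alpha\big(f(y)-f(u)\big)\ge-\delta/4 .
\]
Subtracting gives $\ip s{u^*+v-z}\le0$. Therefore
\begin{equation}\label{eq:stiff}
r\|s\|\le D .
\end{equation}

\emph{Mass that survives all cuts.}
The run is deterministic, so $E$ and the cuts $(s_t,D_t)$, $t=1,\dots,N$, are fixed. Define the
symmetric set
\[
S=\big\{\xi:\ \|P_E\xi\|\le r/2,\quad |\ip{s_t}{P_{E^\perp}\xi}|\le D_t/2\ \text{ for all } t\big\}.
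\]
By~\eqref{eq:stiff}, $\ip{s_t}\xi\le D_t$ for $\xi\in S$. Thus the final polyhedron $C$ contains
$u^*+S$.

Let $\xi\sim\mathcal N(0,\sigma^2I)$. Its projections on $E$ and $E^\perp$ are independent.
Since $\mathbb E\|P_E\xi\|^2\le k\sigma^2\le R^2/2$, we have $\Pr(\|P_E\xi\|\le R)\ge1/2$.
The Gaussian density decreases along rays, so rescaling the ball gives
\[
\Pr(\|P_E\xi\|\le r/2)\ge\tfrac12\Big(\frac r{2R}\Big)^k\ge\Big(\frac r{4R}\Big)^k\ge e^{-k\Lambda}.
\]
By~\eqref{eq:soft}, each of the other $N$ constraints of $S$ allows at least two standard
deviations. By \v Sid\'ak's inequality they hold together with probability at least $0.95^N$.

Shifting the Gaussian by $w=u^*-u_0$ multiplies its density at $\xi$ by
$\exp(-\ip\xi w/\sigma^2-\|w\|^2/(2\sigma^2))$. Averaging over $\pm\xi$ and using the symmetry of
$S$, we get $\gamma(u^*+S)\ge e^{-B/2}\Pr(\xi\in S)$. Gr\"unbaum's inequality now gives
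\[
(1-1/e)^N\ge\gamma(C)\ge e^{-B/2-k\Lambda}\,0.95^N\ge e^{-3B/2}\,0.95^N .
\]
As $\log(0.95/(1-1/e))>0.4$, it follows that $N\le3.75B$. There are fewer than
$4/\alpha\le k\le B/2$ descent steps. The run therefore has fewer than $5B$ iterations, a
contradiction.
\end{proof}

The two parts of $B$ explain the rate. The smooth directions cost $\alpha\kappa$ cuts, and the
moving subspace costs about $k_1\Lambda/\alpha$. The best weight is $\alpha=\sqrt{k_1\Lambda/\kappa}$,
which is larger than the usual accelerated weight $1/\sqrt\kappa$.

\subsection{Total complexity}
\begin{proof}[Proof of Theorems~\ref{thm:cvx} and~\ref{thm:smooth}]
Let $f$ have property $\mathcal S(k_0,k_1,M)$. Increasing $M$ if necessary, assume $MR^2\ge\eps$.
Put $\delta_j=2^j\eps$ and $\kappa_j=MR^2/\delta_j$. Let $J\ge0$ be the first index with
$\kappa_J\le k_1\Lambda$. Since $k_1\Lambda>2$, we have $\kappa_J\ge1$.

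Run $\texttt{Stage}(u_0,1,\delta_J)$. Then, for $j=J-1,\dots,0$, run a stage from the previous
output with accuracy $\delta_j$ and weight $\sqrt{k_1\Lambda/\kappa_j}<1$. By
Proposition~\ref{prop:stage}, the last output has value at most $f^*+\eps$.

The first stage has $B\le(21k_1+k_0)\Lambda$. Stage $j<J$ has
$B=21\sqrt{k_1\Lambda\kappa_j}+k_0\Lambda$. The total number of calls is thus
\[
O\Big(k_1\Lambda+\sqrt{k_1\Lambda MR^2/\eps}+k_0\Lambda\log(2+MR^2/\eps)\Big).
\]
Both theorems follow from Lemma~\ref{lem:S}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wc}]
Let $R=\eps/(2\rho)$. At the current command $u$, the function $F(v)=f(v)+\rho\|v-u\|^2$ is
$\rho$-strongly convex. It has the form~\eqref{eq:pb}, with model error $M+2\rho\le3M$. Apply
Theorem~\ref{thm:cvx} to $F$ with center $u$, radius $R$ and accuracy $\rho R^2/4$, and call the
result $u^+$. If $F(u^+)\le f(u)-\rho R^2/4$, move to $u^+$ and repeat. Otherwise return $u$.

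Suppose that $u$ is not $\eps$-stationary, so $\|\hat u-u\|>R$. Let $w$ be the point at distance
$R$ from $u$ on the segment to $\hat u$. Then
\[
F(u)-F(w)\ge\frac R{\|\hat u-u\|}\big(F(u)-F(\hat u)\big)\ge\frac{\rho R}2\|\hat u-u\|\ge\frac{\rho R^2}2 ,
\]
so the algorithm moves. The returned point is therefore $\eps$-stationary.

Each move lowers $f$ by at least $\eps^2/(16\rho)$, so there are at most $1+16\rho\Delta/\eps^2$
rounds. Each round involves only points within $5R$ of its center, so all rounds stay in the ball
of the statement. In each round $F$ is $(G+10\rho R)$-Lipschitz on that smaller ball. Hence
$\Lambda=O(\Lambda')$, and the round takes $O(d\Lambda'+\sqrt{d\Lambda'M/\rho})$ calls.
\end{proof}

\paragraph{Cost of the barycenters.}
The vector $z-u_0$ lies in the span of the stored gradients. Computing it is an integration
problem whose dimension is at most the number of cuts, whatever the horizon. It requires no
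oracle call. Such barycenters are usually approximated by random walks~\cite{BV,LV}; we do not
analyze that cost here.

\section{Hard instances}
Theorem~\ref{thm:lower} follows from three families of objectives $f=\max_i c_i$. Their
constructions are in Appendices~\ref{app:chains} and~\ref{app:target}. We call a function
\emph{$M$-smooth} if its gradient is $M$-Lipschitz. If every $c_i$ is $M$-smooth, then $f$ has
model error $M$. If every $c_i$ is $\rho$-weakly convex, so is $f$.

Each proposition provides a random objective. We say that a task \emph{needs $K$ calls} if every
deterministic algorithm making fewer than $K$ calls fails with probability at least $5/8$.

\begin{proposition}\label{prop:A}
Let $q,W\ge1$ be integers. Let $M_0=2W$ if $W\ge2$, and let $M_0>0$ be arbitrary if $W=1$.
There is a random maximum of $q+2$ convex, $M_0$-smooth, $2$-Lipschitz functions, with a minimizer
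of norm $3\sqrt{qW}$, for which finding a $1$-optimal point needs $qW$ calls.
\end{proposition}

\begin{proposition}\label{prop:B}
There is a universal $C_1\ge1$ with the following property. For integers $q,W,T\ge1$, there is a
random maximum $f$ of $q+1$ functions that are $C_1W$-smooth, $\rho_0$-weakly convex with
$\rho_0=C_1/(qW)$, and $O(\sqrt T)$-Lipschitz. It satisfies $f(0)-\inf f\le5T$. With $\rho=\rho_0$,
finding a $1/(6\sqrt{qW})$-stationary point needs $TqW/2$ calls.
\end{proposition}

\begin{proposition}\label{prop:C}
There are universal $C_2,k_*\ge1$ and $\eps_0>0$ with the following property. For integers
$k\ge k_*$ and $T\ge2$, there is a random maximum $f$ of $4k$ functions that are $C_2$-smooth and
$O(\sqrt{k+T})$-Lipschitz. It satisfies $f(0)-\inf f\le3T$. With $\rho=C_2$, finding an
$\eps_0$-stationary point needs $k(T-1)/128$ calls.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
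Averaging over the random seed extends each proposition to randomized algorithms and yields a
fixed bad instance. Repeating a coordinate of $c$ brings the state dimension to $d$. Rescaling
$f$ and its argument preserves $MR^2/\eps$ and $GR/\eps$ in (a). In (b) it preserves $M/\rho$,
$\rho\Delta/\eps^2$ and $G/\eps$. We rescale to match $(R,\eps)$ in (a) and $(\rho,\eps)$ in (b).

For (a), use Proposition~\ref{prop:A} with $q=d-2$ and
$W=\max\{1,\lfloor\sqrt{MR^2/(18q\eps)}\rfloor\}$. If $W\ge2$, the instance has ratio
$18qW^2\le MR^2/\eps$. If $W=1$, take $M_0$ small enough. In both cases
$qW=\Omega(d+\sqrt{dMR^2/\eps})$.

For (b), take $T$ to be the integer part of a small universal multiple of $\rho\Delta/\eps^2$.
If $M/\rho\ge d-2$, use Proposition~\ref{prop:B} with $q=d-2$ and
$W=\lfloor\sqrt{M/(\rho q)}\rfloor$. The instance has ratio $qW^2\le M/\rho$, and
$qW=\Omega(d+\sqrt{dM/\rho})$. Otherwise $d+\sqrt{dM/\rho}\le2d$. We then use
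Proposition~\ref{prop:C} with $k=\lfloor d/4\rfloor$ if this is at least $k_*$, and
Proposition~\ref{prop:B} with $q=W=1$ if it is not. The bounds on $G$ follow from the stated
Lipschitz constants.
\end{proof}

\appendix
\section{Notation and classical inequalities}\label{app:facts}
Unmarked norms are Euclidean or operator norms, and $P_E$ is the orthogonal projector on $E$.
The matrix $\nabla c(u)\in\R^{n\times d}$ is the transposed Jacobian. For $f=\max_ic_i$ with
smooth $c_i$, an index is \emph{active} if it attains the maximum, and $\partial f$ is the convex
hull of the active gradients. We fix a $C^\infty$ function $\chi$ that is $0$ on $(-\infty,0]$,
strictly increasing on $[0,1]$, and $1$ on $[1,\infty)$.

\paragraph{Gr\"unbaum's inequality \cite[Lemma 5.12]{LV}.}
For a log-concave probability density on $\R^n$, a half-space whose boundary contains the
barycenter has probability between $1/e$ and $1-1/e$.

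\paragraph{\v Sid\'ak's inequality \cite{Sid}.}
For a centered Gaussian vector $(X_1,\dots,X_N)$ and numbers $a_t>0$,
\[
\Pr(|X_t|\le a_t\text{ for all }t)\ge\prod_t\Pr(|X_t|\le a_t).
\]

\section{Parallel chains}\label{app:chains}
\subsection{Common ingredients}
\paragraph{Smoothed maximum.}
Let $\theta=1/(2W)$ and $\eta=1/(8W)$. Define
\[
\smax(a)=\max_p\,\{\ip pa-\tfrac\theta2\|p\|^2\},
\]
where $p$ ranges over the probability simplex. This function is convex, nondecreasing and
$1/\theta$-smooth, and it lies between $\max_la_l-\theta/2$ and $\max_la_l$. Its gradient is the
maximizer $p$, which has the form $p_l=(a_l-\nu)_+/\theta$ for some $\nu$. Since $p_l\le1$ for all $l$,
\begin{equation}\label{eq:supp}
p_l>0\quad\Longrightarrow\quad a_l>\max_{l'}a_{l'}-\theta .
\end{equation}

\paragraph{Radial component.}
Suppose the components $c_i$, $i\ge1$, are $L$-Lipschitz with $L\ge1$, and that
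$-A_0\le\max_{i\ge1}c_i(u)\le A_0+L\|u\|$. For a large $R_1>A_0$ we add the component
\[
c_0(u)=2L\sqrt{R_1^2+\|u\|^2}-4LR_1 .
\]
It is convex, $2L$-Lipschitz and $2L/R_1$-smooth. It is inactive when $\|u\|\le R_1$, so its
gradient has norm at least $\sqrt2L$ wherever it is active. When $\|u\|\ge5R_1$, it is positive
and is the only active component.

\paragraph{Hidden coordinates.}
The command has finitely many blocks $u_\iota\in\R^{n_0}$. Draw independent uniform unit vectors
$\xi_\iota\in\R^{n_0}$ and set $x_\iota=\ip{\xi_\iota}{u_\iota}$. The components $c_i$, $i\ge1$,
will be fixed functions of $x$. A call \emph{reveals} $\iota$ if it returns $\nabla c_i$ with
$i\ge1$ and $\partial c_i/\partial x_\iota\ne0$. We regard the output as a last, unanswered query.

\begin{lemma}\label{lem:hide}
Fix a bound $K$ on the number of queries. If $n_0$ is large enough, the following holds with
probability at least $3/4$, for any deterministic algorithm. At every query of norm at most
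$6R_1$, every index not revealed earlier satisfies $|x_\iota|\le\eta$.
\end{lemma}
\begin{proof}
Fix $\iota$ and condition on the other hidden vectors. Consider the run in which the term
$(\partial c_i/\partial x_\iota)\xi_\iota$ is deleted from every returned gradient. Its queries
agree with the true ones up to and including the first that reveals $\iota$.

In this run the answers depend on $\xi_\iota$ only through its inner products with the queried
blocks $u_\iota$. Given those products, the part of $\xi_\iota$ orthogonal to the earlier blocks
has norm at most one and a rotation-invariant law in dimension at least $n_0-K$. Hence the
projection of $\xi_\iota$ on the span of all queried blocks has expected squared norm at most
$K/(n_0-K)$. By Markov's inequality, $\iota$ violates the claim with probability at most
$36R_1^2K/(\eta^2(n_0-K))$. A union bound over $\iota$ completes the proof.
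\end{proof}

On this event, consider a smoothed maximum whose entries include $-x_l-l/W$ for $l=1,\dots,W$.
If $l<l'$ are both unrevealed, entry $l$ exceeds entry $l'$ by at least $1/W-2\eta>\theta$.
By~\eqref{eq:supp},
\begin{equation}\label{eq:one}
\text{at most one unrevealed entry of this smoothed maximum has positive weight.}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:A}}
Use indices $(i,l)$ with $1\le i\le q$ and $1\le l\le W$. Define
\[
c_i=\smax\big((-x_{il}-l/W)_{l\le W}\big)\quad(1\le i\le q),\qquad c_{q+1}=-3 .
\]
Add $c_0$ with $L=1$ and $R_1$ large. All components are convex and $M_0$-smooth; when $W=1$,
those with $i\ge1$ are affine. The point with blocks $3\xi_{il}$ has norm $3\sqrt{qW}$ and attains
the minimum value $-3$.

On the event of Lemma~\ref{lem:hide}, each call reveals at most one new index,
by~\eqref{eq:one}. After fewer than $qW$ calls, some index is unrevealed. If the output has norm
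at most $6R_1$, its value is then at least $-\eta-1-\theta/2\ge-11/8$. Otherwise its value is
positive. In neither case is it $1$-optimal. \qed

\subsection{Proof of Proposition~\ref{prop:B}}
\paragraph{Construction.}
Use indices $(i,j,l)$ with $1\le i\le q$, $1\le j\le T$ and $1\le l\le W$, and call $j$ the
\emph{level}. Put $t_0=1$ and
\[
t_j=\frac1{qW}\sum_{i,l}\chi(2x_{ijl}-1),\qquad b_j=1-4\chi(2t_{j-1}-1),\qquad
c_i=\sum_{j=1}^T\smax\big(b_j,\,(-x_{ijl}-l/W)_{l\le W}\big).
\]
The function $b_j$ takes values in $[-3,1]$ and depends only on level $j-1$. Differentiation gives
$\|\nabla b_j\|^2+\|\nabla^2b_j\|=O(1/(qW))$.

Different $b_j$ depend on disjoint variables. Hence the map from $u$ to all the entries in $c_i$
is $O(1)$-Lipschitz, and $c_i$ is $O(W)$-smooth and $O(\sqrt T)$-Lipschitz. By convexity of
$\smax$, the function $c_i$ can fall below its linearization only through the Taylor remainders
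of the $b_j$, each with a weight in $[0,1]$. So $c_i$ is $O(1/(qW))$-weakly convex. This fixes $C_1$.

Finally, $c_i\ge-3T-T\theta/2$ and $c_i(0)\le T$. Add $c_0$ with $A_0=4T$, $L=O(\sqrt T)$ and $R_1$
large. Then $f(0)-\inf f\le5T$.

\paragraph{Subgradients.}
We claim that
\begin{equation}\label{eq:large}
t_T<1\quad\Longrightarrow\quad\|s\|\ge\frac1{5\sqrt{qW}}\ \text{ for all } s\in\partial f(u).
\end{equation}
Let $e_{ij}\ge0$ be the amount by which the $j$th term of $c_i$ exceeds $b_j-\theta/2$. Let
$p_{ijl}$ be the weight of entry $l$ in that term, and put $w_{ij}=\sum_lp_{ijl}$.

Let $J$ be the first level with $t_J<1$. Then $b_J=-3$ and some $x_{i'Jl}<1$, so $e_{i'J}\ge1$.
The numbers $b_j$ do not depend on $i$. Therefore every active $i\ge1$ has $\sum_je_{ij}\ge1$.

If $w_{ij}<1$, the entry $b_j$ has positive weight, so $b_j=\nu+\theta(1-w_{ij})$. The term itself
equals $\nu+\theta\|p\|^2/2$. Hence
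\[
e_{ij}=\frac\theta2\Big(w_{ij}^2+\sum_lp_{ijl}^2\Big)\le w_{ij}^2 .
\]
Whether or not some $w_{ij}$ equals one, every active $i\ge1$ thus has $\sum_jw_{ij}^2\ge1$.
By the Cauchy--Schwarz inequality, $\sum_{j,l}p_{ijl}^2\ge1/W$.

Write $s=\sum_{i\ge0}\lambda_i\nabla c_i$ as a convex combination of active gradients.
If $\lambda_0\ge1/2$, then $\|s\|\ge(\sqrt2-1)L/2\ge1/5$. Suppose that $\lambda_0<1/2$. Every $c_i$
with $i\ge1$ is nonincreasing in every coordinate of $x$. Also, $p_{ijl}>0$ implies $x_{ijl}<4$,
by~\eqref{eq:supp}. For such an index, the component of $s$ along $\xi_{ijl}$ is therefore at most
$-\lambda_ip_{ijl}+8L/R_1$. These directions are orthonormal, so
\[
\|s\|\ge\Big(\sum_{i\ge1}\lambda_i^2/W\Big)^{1/2}-\frac{8L\sqrt{qWT}}{R_1}
\ge\frac1{2\sqrt{qW}}-\frac{8L\sqrt{qWT}}{R_1}.
\]
This proves~\eqref{eq:large} for large $R_1$.

\paragraph{Counting calls.}
Work on the event of Lemma~\ref{lem:hide}. Unrevealed coordinates contribute neither to $t_j$ nor
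to its gradient. By~\eqref{eq:one}, a call reveals at most one new index in each level. While at
most half of level $j$ is revealed, $b_{j+1}=1$. By~\eqref{eq:supp}, nothing in level $j+1$ can
then be revealed. By induction, revealing more than half of level $j$ takes more than $jqW/2$ calls.

Suppose that fewer than $TqW/2$ calls were made and that the output $u$ is
$1/(6\sqrt{qW})$-stationary. Then $\|u-\hat u\|\le\sqrt{qW}/12$. Since $\hat u$ has a small
subgradient, $\|\hat u\|<5R_1$, and so $\|u\|\le6R_1$. By~\eqref{eq:large}, all coordinates of
level $T$ are at least $1$ at $\hat u$. At least half of them are at most $1/8$ at $u$. Thus
$\|u-\hat u\|\ge\frac78\sqrt{qW/2}$, a contradiction. \qed

\section{A moving target}\label{app:target}
We prove Proposition~\ref{prop:C}. The algorithm will have to locate $T-1$ targets in turn.
Each depends on $k$ fresh random signs, and a call discloses at most two of them on average.

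\paragraph{Construction.}
Fix nonincreasing $C^\infty$ functions $A,\Theta,U:[0,\infty)\to[0,1]$, equal to $1$ near zero,
such that
\begin{itemize}
\item $A=1$ on $[0,1/4]$ and $A=0$ on $[3/8,\infty)$;
\item $\Theta'<0$ on $[1/4,3/8]$ and $\Theta=0$ on $[1/2,\infty)$;
\item $U'<0$ on $[1/4,4]$ and $U=0$ on $[5,\infty)$.
\end{itemize}
Let $\Gamma(v)=\int_0^{\|v\|}\chi(t-1)\,dt$ and $q=2k$. The command is $u=(a,v_1,\dots,v_T)$, with
$a\in\R^q$ and $v_j\in\R^{n_0}$.

Draw independent uniform unit vectors $\xi_j\in\R^{n_0}$. Draw also $\zeta_j\in\{\pm1\}^q$, whose
first $k$ entries are $+1$ and whose other entries are independent uniform signs. Put
\[
r_j=\|v_j-\xi_j\|,\qquad A_j=A(r_j),\qquad y_j=q^{-1/2}\sum_{l\le j}\zeta_l,\qquad
\Psi_j=A(2\|a-y_{j-1}\|),
\]
with $A_0=1$, $A_{T+1}=0$ and $y_0=0$. For a small universal $\omega\in(0,1)$, define
\begin{align*}
b(u)&=\sum_{j=1}^T\Big[\Gamma(v_j)-\Theta(r_j)-\big(A_{j+1}+\omega A_{j-1}\Psi_j\big)U(r_j)\Big],\\
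e(u)&=\sqrt q\,a-\sum_{j=1}^TA_j\zeta_j,\qquad\qquad f(u)=b(u)+\|e(u)\|_\infty .
\end{align*}
Thus $f$ is the maximum of the $4k$ functions $b\pm e_i$, which we order by $i$ first.

The points $y_j$ are at least $1/\sqrt2$ apart, so the $\Psi_j$ have disjoint supports. Each block
$v_j$ occurs in a bounded number of terms, all with bounded first and second derivatives.
Hence $b\pm e_i$ is $C_2$-smooth for a universal $C_2\ge1$, and $O(\sqrt{k+T})$-Lipschitz.
Also $f(0)\le0$ and $f\ge-3T$.

\paragraph{Subgradients.}
We claim that, for small universal $\omega$ and $\eps_0\le1/2$, a point with a subgradient $s$ of
norm at most $\eps_0$ has $r_T<1/4$.

Write $s=\nabla b+\sum_i\lambda_i\nabla e_i$. Here $\|\lambda\|_1\le1$, with equality unless
$e(u)=0$. The $a$-component of $s$ gives
\[
\|\lambda\|_1\le\sqrt q\,\|\lambda\|\le\eps_0+2\omega\sup|A'| .
\]
Choose $\omega$ and $\eps_0$ so small that this forces $\|\lambda\|_1<1$ and
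$\|\lambda\|_1|A'|\le|\Theta'|/2$ everywhere. Then $e(u)=0$.

For $r_j>0$, take the component of $s$ along the unit vector $(v_j-\xi_j)/r_j$ in block $j$.
The term $\Gamma(v_j)$ contributes some $\gamma_j\ge0$, and $\gamma_j\ge1/2$ if $r_j>4$. All other
terms of $b$ are nondecreasing in $r_j$. The term $\sum_i\lambda_i\nabla e_i$ contributes at most
$\|\lambda\|_1|A'(r_j)|$ in absolute value. Therefore
\begin{equation}\label{eq:radial}
\eps_0\ge\gamma_j+\tfrac12|\Theta'(r_j)|+\big(A_{j+1}+\omega A_{j-1}\Psi_j\big)|U'(r_j)| .
\end{equation}
Decrease $\eps_0$ below $1/2$, $\frac12\min_{[1/4,3/8]}|\Theta'|$ and $\omega\min_{[1/4,4]}|U'|$.
By~\eqref{eq:radial}, each $r_j$ lies in $[0,1/4)$ or in $(3/8,4]$. Moreover, $r_{j+1}<1/4$ implies
$r_j<1/4$.

If the claim fails, there is thus a $J\le T$ with $A_j=1$ for $j<J$ and $A_j=0$ for $j\ge J$.
Then $e(u)=0$ gives $a=y_{J-1}$, so $A_{J-1}\Psi_J=1$. This contradicts~\eqref{eq:radial} at $j=J$.

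Consequently, every $\eps_0$-stationary point has $r_T\le1/4+\eps_0/(2C_2)\le1/2$.

\paragraph{The blocks are found in order.}
Regard the output as a last query. A query \emph{hits} $j$ if $r_j\le1/2$. It \emph{unlocks} $j$
if it hits $j-1$ and $\|a-y_{j-1}\|\le3/16$; by convention every query hits $0$. A hit of $j\ge1$
is \emph{lucky} if no earlier query unlocks $j$.

The terms involving $\xi_j$ vanish near any query that does not hit $j$, hit $j+1$ or unlock $j$.
Suppose that the first query with a lucky hit has a lucky hit of $j$. No earlier query unlocks or
hits $j$. None hits $j+1$ either, because that would require an earlier unlocking of $j+1$, which
is a hit of $j$. So the same query occurs in the run where all terms involving $\xi_j$ are deleted.
That run is independent of $\xi_j$.

The probability that $\xi_j$ lies within $1/2$ of a given point tends to zero as $n_0\to\infty$,
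uniformly in the point. By a union bound over $j$ and the queries, for large $n_0$ there is no
lucky hit with probability at least $7/8$.

\paragraph{Each target takes many calls.}
Fix $j<T$ and let $m=\lceil k/64\rceil$. Consider the run on the function obtained by deleting all
terms that involve some $\xi_l$ with $l>j$. If the true run has no lucky hit, the two runs agree
up to and including the first query that unlocks $j+1$. Call $j$ \emph{fast} if, in the modified
run, one of the first $m$ hits of $j$ unlocks $j+1$. We show that $\Pr(j\text{ is fast})\le1/8$.

Condition on all hidden data except $\zeta_j$. In the modified run, $\zeta_j$ enters an answer only
through $e$, and only at a hit of $j$. Regard its first $k$ signs as exposed from the start.
For an unexposed sign $\zeta_{j,i}$,
\[
|e_i|\le \bar e_i:=\Big|\sqrt q\,a_i-\sum_{l<j}A_l\zeta_{l,i}\Big|+A_j ,
\]
with equality with probability at least $1/2$. At each hit of $j$, expose signs in decreasing order
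of $\bar e_i$, breaking ties by index, until equality occurs or no sign remains. The first
maximizing index is then an exposed one, so the exposed signs determine the answer. The other
signs remain independent and uniform.

Each answer exposes at most two new signs in expectation. By Markov's inequality, the first $m-1$
hits expose more than $k/2$ new signs with probability at most $1/16$.

Now consider a query made while $k'\ge k/2$ signs are unexposed. For each of them,
$|a_i-y_{j,i}|\ge q^{-1/2}$ with probability at least $1/2$, independently. To unlock $j+1$, at
most $9q/256<k'/4$ of these events may occur. By Hoeffding's inequality this has probability at
most $e^{-k/16}$. Hence
\[
\Pr(j\text{ is fast})\le\tfrac1{16}+me^{-k/16}\le\tfrac18\qquad\text{for } k\ge k_* .
\]

\paragraph{Conclusion.}
By Markov's inequality, at least half of the indices $j<T$ are fast with probability at most $1/4$.
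So with probability at least $5/8$, there is no lucky hit and more than $(T-1)/2$ indices are not
fast.

On this event, suppose the output is $\eps_0$-stationary. It hits $T$, so all indices have been
unlocked in order. For each $j$ that is not fast, at least $m$ calls lie strictly between the first
unlocking of $j$ and the first unlocking of $j+1$. The algorithm has therefore made at least
$m(T-1)/2\ge k(T-1)/128$ calls. \qed

\end{document}
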